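# From Almost Exact to Exact Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Jackson and Tamon distinguished exact learning from random counterexamples (PExact) from learning with negligible error (PAExact). We ask how small the error of a hypothesis must be before it can be removed altogether in polynomial time. For $s$-term DNF on $n\le s$ variables, and more generally for thresholds of $s$ terms, error $n^{-c\log s}$ is small enough. This holds without membership queries, under the uniform distribution and under every unknown distribution that makes long terms exponentially unlikely. The exponent is optimal unless $\log n$-juntas can be learned in time $n^{o(\log n)}$. At depth 3, under a standard assumption on local pseudorandom generators, even a hypothesis with only $n^{\omega(1)}$ wrong values cannot be repaired. We also show that DNF is Exact learnable with polynomially many queries in time $2^{\beta n}$ for every $\beta>0$. Under the same assumption, efficient Exact, PExact, PAExact and PAC learning all differ for the uniform distribution.

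## 1 Introduction

Suppose that a circuit $g$ is meant to compute an unknown DNF formula $f$, and is wrong on a tiny fraction of the inputs. A verifier will examine any circuit we propose and return a random input on which it is wrong. Can $g$ be repaired in polynomial time? Patching the errors one at a time is hopeless, because a fraction $n^{-\log n}$ of the cube still contains $2^{n-o(n)}$ points.

We call this the *completion* problem. It concerns the gap between two models studied by Bshouty, Jackson and Tamon [9]. In both, counterexamples are drawn from a distribution conditioned on the error region. A PAExact learner must reach negligible error, and a PExact learner must reach error zero. Without restrictions on the distribution the gap is as wide as possible: Bshouty and Gavinsky [8] proved that PAExact equals PAC, and Gavinsky and Owshanko [12] that PExact equals Exact. For specific distributions, the separations in [9] restrict the form of the hypothesis, and one of them uses an artificial "stair-step" distribution.

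Later work on random counterexamples has mostly counted queries [2, 5, 13]. For DNF, the fastest published exact algorithm we know of takes time $2^{\tilde O(n^{1/3})}$ [17], whether or not the counterexamples are random or a good hypothesis is supplied. Under the uniform distribution, Verbeurgt [21] reaches error $\epsilon$ in time $n^{O(\log(s/\epsilon))}$, a bound that worsens rapidly as $\epsilon$ decreases. Quasi-polynomial algorithms are known for approximating a DNF from its satisfying assignments [11] and for listing one of its terms using membership queries [1].

We show that for DNF the difficulty lies entirely in reaching error $n^{-c\log s}$. From there, polynomial time suffices to reach zero. Figure 1 lists the results.

| Target | Initial error | Polynomial-time completion |
|---|---|---|
| DNF, CNF, thresholds of terms | $n^{-c\log s}$ | possible (Theorem 7) |
| $n$-term DNF | $n^{-o(\log n)}$ | would learn $\log n$-juntas in time $n^{o(\log n)}$ (Theorem 9) |
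| depth-3 circuits | $n^{\omega(1)}2^{-n}$ | impossible under Assumption 1 (Theorem 11) |

*Figure 1: Completion under the uniform distribution. Theorem 12 separates all four models of [9], with no restriction on hypotheses.*

The algorithm makes the oracle do computational work. A hypothesis of error $2^{-k}$ lets us use the oracle to solve NP search problems with $k$-bit witnesses. We prove that such short searches suffice to reach error $2^{-2k}$, and then repeat. As in [9], an oracle call has unit cost. Our hypotheses are general circuits.

Several ingredients are borrowed. We use Littlestone's Winnow [18] with its usual relative-entropy analysis, and hashing in the style of Valiant and Vazirani [20]. Bshouty, Cleve, Gavaldà, Kannan and Tamon [7] learned DNF with an NP oracle, using witnesses as long as whole formulas. Forming a term from $O(\log n)$ examples is an idea of De, Diakonikolas and Servedio [11]. Our trade-off between many and few literals is in the spirit of Bshouty's subexponential algorithm [6]. The sources of the hardness constructions are given in Section 5.

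## 2 Preliminaries

The instance space is $\{0,1\}^n$ with $n\ge2$, and $\log$ is to base 2. A *term* is a conjunction of literals. We identify it with its set of literals and with its indicator function. A *threshold of $s$ terms* is a function
$$f(x)=1\iff \sum_i T_i(x)\ge\theta,$$
with at most $s$ terms, possibly repeated, and an integer $1\le\theta\le s$. DNF is the case $\theta=1$. A clause is a sum of at most $n$ disjoint terms, so a CNF with $s$ clauses is a threshold of $sn$ terms. We assume that $s\ge n$ and that $s$ is given to the learner. Put $\ell=\lceil\log s\rceil$.

For a target $f$ and a distribution $D$, let $\mathrm{err}(h)=D(\{x:h(x)\ne f(x)\})$. The oracle $EQ_{D,f}$ answers "yes" if $\mathrm{err}(h)=0$. Otherwise it returns a fresh sample from $D$ conditioned on $h(x)\neq f(x)$. With probability $1-\delta$, a *PExact* learner must output a hypothesis of error zero, and a *PAExact* learner one whose error is the reciprocal of a superpolynomial function. In the *Exact* model an adversary chooses the counterexamples.

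**Definition 1** (*Completion*). A class *can be completed from error* $\epsilon(n,s)$ under a family of distributions if there is a randomized algorithm with the following property. Given $EQ_{D,f}$ and a circuit $g$ with $\mathrm{err}(g)\le\epsilon(n,s)$, it runs in time $\mathrm{poly}(s,|g|,1/\delta)$ and outputs $h$ with $\mathrm{err}(h)=0$ with probability at least $1-\delta$. The algorithm is not told $D$.

Some condition on $D$ is needed. If almost all the weight lies on one point, a good initial hypothesis costs nothing. We use the blockwise density condition of [15].

**Definition 2** (*Spread distribution*). For $0<\alpha\le1$, $D$ is *$\alpha$-spread* if $D(T)\le2^{-\alpha|T|}$ for every term $T$.

The uniform distribution is 1-spread. A distribution is $\alpha$-spread for a constant $\alpha$ whenever each bit, given the preceding bits, has probability bounded away from 0 and 1. Spread distributions may also contain arbitrarily small weights.

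A *search of length $b$* takes a circuit $V$ with $b$ inputs. It returns some $z$ with $V(z)=1$, or reports that there is none.

**Example 1** Let $D$ be uniform and $g\equiv f$. A counterexample to $g\oplus V$ is a satisfying assignment of $V$, so the oracle performs searches of length $n$. If $g$ has error $2^{-k}$, its own errors compete with these assignments, and Lemma 5 will give searches of length only $k$. This is very little. Naming even one term of probability $2^{-k}$ takes about $k\log(n/k)$ bits.

## 3 Exact Learning with Short Searches

In this section the counterexamples are arbitrary. Fix an integer constant $B\ge1$, on which the degrees of polynomials may depend, and assume that $s$ is sufficiently large. The learner has integer parameters $1\le r\le s$ and $1\le\kappa\le n$. Put
$$\lambda=B\ell,\qquad t=r+\lfloor\kappa/\lambda\rfloor .$$
By adding $s-\theta$ empty terms, we may assume that $f$ has at most $2s$ terms and threshold $s$. Put $\tau=s-\frac12$.

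We first split a term into pieces with short descriptions. Let $K$ be a term with $|K|\le\kappa$. Cut its literals, in the order of the variables, into $B\lambda$ blocks of at most $\lceil\kappa/(B\lambda)\rceil$ literals each. Some blocks may be empty. Let $K[x]$ be the set of literals of $K$ that $x$ falsifies. For a set $J$ of at most $\lambda$ blocks, let $K_J$ be their union. For $R\subseteq K_J$, define the Boolean *feature*
$$\varphi_{K,J,R}(x)=1\iff K[x]\subseteq R\ \text{ and }\ K[x]\text{ meets every block in }J.$$

**Lemma 1** *If $T\subseteq K$, then for every $x$,*
$$\sum_{|J|\le\lambda}\varphi_{K,J,K_J\setminus T}(x)\le T(x),$$
*with equality if $T(x)=0$ or $|K[x]|\le\lambda$.*

**Proof** The summand for $J$ is 1 exactly when $K[x]$ avoids $T$ and $J$ is the set of blocks met by $K[x]$. The first condition says that $T(x)=1$. The second holds for at most one $J$ in the sum, and for exactly one if $|K[x]|\le\lambda$. $\square$

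The learner keeps a list of at most $2^{5\ell}$ counterexamples, called the *pool*. For a nonempty set $A$ of pool entries, let $K(A)$ be the set of literals that they all satisfy. Thus $|K(A)|$ is the number of coordinates on which they agree.

A *name* consists of $t$ pool positions, with repetitions allowed, followed by bit vectors for $J$ and $R$. If the positions specify the set $A$, the name denotes $\varphi_{K(A),J,R}$. Invalid names, including those with $|K(A)|>\kappa$, denote the zero function. The length of a name is
$$b=5\ell t+B\lambda+\lambda\Big\lceil\frac{\kappa}{B\lambda}\Big\rceil\le\frac{6\kappa}{B}+(5r+2B^2)\ell. \tag{1}$$
Write $\varphi_j$ for the feature named $j$, and $w\cdot\varphi(x)=\sum_jw_j\varphi_j(x)$. Set
$$U=2s\,2^{B\lambda},\qquad \eta=2^{-\ell-4},\qquad M=48Ub/\eta .$$
The numbers $U$, $1/\eta$ and $M$ are polynomial in $s$. The learner $\mathcal L(r,\kappa)$ is given in Figure 2.

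> **Input:** An equivalence oracle, and access to searches of length $b$.
> **Output:** A hypothesis answered "yes", if one is found.
>
> 1. Start with an empty pool. Repeat steps 2–4, an *epoch*, $2st+1$ times.
> 2. Set $w_j\leftarrow2^{-b}$ for every name $j$.
> 3. Repeat $M$ times:
>    - Build $h$ from $w$ as in Lemma 2 and query it. On "yes", output $h$.
>    - For the counterexample $x$, put $y=2f(x)-1$ and $w_j\leftarrow w_j(1+\eta y\varphi_j(x))$ for all $j$.
> 4. Append to the pool $s^2$ independent uniform choices from this epoch's counterexamples.

*Figure 2: The algorithm $\mathcal L(r,\kappa)$.*

Since $t\le2s$, the pool has at most $s^2(4s^2+1)\le2^{5\ell}$ entries. The weights are not stored. Each $w_j$ can be computed in polynomial time from $j$, the pool and the epoch's counterexamples.

Call $h$ *faithful* if $h(x)=1$ whenever $w\cdot\varphi(x)\ge\tau+\frac14$, and $h(x)=0$ whenever $w\cdot\varphi(x)\le\tau-\frac14$.

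**Lemma 2** *In polynomial time, using searches of length $b$, one can build a circuit $h$ that is faithful with probability at least $1-e^{-2s}$, provided that $\sum_jw_j\le M$.*

**Proof** Every weight is a multiple of $2^{-p}$, where $p=b+M(\ell+4)$. Choose a random affine map $H:\mathbb F_2^b\to\mathbb F_2^p$ and read its values as integers. With $Q=256M$, put
$$N_j=\lfloor Qw_j+2^{-p}H(j)\rfloor,\qquad S(x)=\frac1Q\sum_jN_j\varphi_j(x).$$
The $N_j$ are pairwise independent, with mean $Qw_j$ and variance at most $Qw_j$. Hence $S(x)$ has mean $w\cdot\varphi(x)$ and variance at most $1/256$. It deviates from its mean by $1/4$ or more with probability at most $1/16$. By Markov's inequality, more than $16QM$ of the $N_j$ are nonzero with probability at most $1/16$.

Search up to $16QM$ times for a name with $N_j\ne0$ that has not yet been listed. Form the circuit that tests $S(x)\ge\tau$, summing over the listed names. At each fixed $x$, it meets the faithfulness requirement except on an event of probability at most $1/8$ determined by $H$.

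Let $h$ be the majority of $10s+1$ such circuits with independent maps. By Hoeffding's inequality and a union bound, $h$ is unfaithful with probability at most $2^ne^{-2.8s}\le e^{-2s}$. $\square$

**Theorem 3** *The algorithm $\mathcal L(r,\kappa)$ runs in time $\mathrm{poly}(s)$, apart from its searches. Suppose that the searches are answered correctly and the target is a threshold of $s$ terms. Then, with probability $1-2^{-\Omega(s)}$, either the algorithm receives "yes" or the counterexamples to some $r$ of its queries agree on more than $\kappa$ coordinates.*

**Proof** The time bound follows from Lemma 2.

A counterexample to a faithful hypothesis satisfies
$$y(w\cdot\varphi(x)-\tau)<\tfrac14. \tag{2}$$
Its update therefore increases the total weight by at most $\eta s\le1/16$. So the total weight stays below $M$ as long as the hypotheses are faithful. By Lemma 2, all of them are faithful with probability $1-2^{-\Omega(s)}$.

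For the analysis, associate with each term $T_i$ a set $A_i$ of pool entries satisfying it. Initially $A_i$ is empty. Call a positive counterexample $x$ *fresh* if, for some $i$, we have $T_i(x)=1$ and either $|A_i|<r$ or $|K(A_i)[x]|>\lambda$. If step 4 selects any fresh counterexample, add one of them to one set $A_i$ that witnesses its freshness.

If an epoch has at least $M/(16s)$ fresh counterexamples, step 4 misses all of them with probability at most $e^{-s/16}$. Consider a run in which this never happens and all hypotheses are faithful. Suppose that neither conclusion of the theorem holds.

The entries of $A_i$ answer distinct queries, so $|K(A_i)|\le\kappa$ once $|A_i|\ge r$. Each later addition removes more than $\lambda$ literals from $K(A_i)$. Thus $|A_i|\le t$ always, and there are at most $2st$ additions. There are $2st+1$ epochs, so we reach a contradiction by showing that every epoch has at least $M/(16s)$ fresh counterexamples.

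Fix an epoch. Apply Lemma 1 to $T_i\subseteq K(A_i)$ for each $i$ with $|A_i|\ge r$, and add the results. This gives a nonnegative integer vector $u$, indexed by names, with $u_j\le2s$, $\sum_ju_j\le U$ and
$$0\le u\cdot\varphi(x)\le\sum_iT_i(x)\le2s.$$
The middle inequality is an equality for positive counterexamples that are not fresh. Hence every counterexample satisfies
$$y(u\cdot\varphi(x)-\tau)\ge\tfrac12-s\,\mathbf 1[x\text{ is fresh}]. \tag{3}$$

Let $\Phi=\sum_j(u_j\ln w_j-w_j)$. We have $\ln(1+\eta y)\ge\eta y-\eta^2$ and $2s\eta\le1/8$. By (2) and (3), an update increases $\Phi$ by at least
$$\eta y\,(u-w)\cdot\varphi(x)-2s\eta^2\ \ge\ \eta\left(\tfrac18-s\,\mathbf 1[x\text{ is fresh}]\right).$$
At the start of the epoch, $\Phi\ge-Ub-1$. At all times $\Phi\le U\ln(2s)\le Ub$, because $u_j\ln w_j-w_j\le u_j\ln u_j$ when $u_j\ge1$. If the epoch has $F$ fresh counterexamples, it follows that
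$$\eta(M/8-sF)\le3Ub=\eta M/16.$$
Therefore $F\ge M/(16s)$. $\square$

When $\kappa=n$, the second conclusion is impossible. Take $r=1$ and $B\ge6/\beta$, and perform the searches exhaustively. By (1), this gives the following.

**Corollary 4** *For every $\beta>0$, thresholds of $s$ terms are Exact learnable in time $2^{\beta n}\mathrm{poly}(s)\log(2/\delta)$, using $\mathrm{poly}(s)\log(2/\delta)$ queries of size $\mathrm{poly}(s)$.*

For comparison, Winnow over all terms makes polynomially many queries but maintains $3^n$ weights. The subexponential algorithms of [6, 17] have superpolynomial query bounds.

## 4 Completion Results

Random counterexamples help in two ways. First, a hypothesis of small error lets us perform searches.

**Lemma 5** *Let $b\ge1$. Suppose that $\mathrm{err}(g)\le2^{-b}$ and that $D(x)\le2^{-b}$ for every $x$. Let $V$ be a satisfiable circuit with $b$ inputs, and let $H:\mathbb F_2^n\to\mathbb F_2^b$ be a random affine map. With probability at least $1/60$, the query $g\oplus(V\circ H)$ returns an $x$ with $V(H(x))=1$.*

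**Proof** Let $E$ be the error set of $g$. Fix $z$ with $V(z)=1$, and put $Z=D(\{x\notin E:H(x)=z\})$. Its mean is $\mu=2^{-b}(1-D(E))\ge2^{-b-1}$. By pairwise independence,
$$\mathbb E[Z^2]\le\mu^2+2^{-b}\sum_{x\notin E}D(x)^2\le\mu^2+2^{-b}\mu\le3\mu^2.$$
The Paley–Zygmund inequality gives $Z\ge\mu/2\ge2^{-b-2}$ with probability at least $1/12$.

Let $W=\{x:V(H(x))=1\}$. The error set of the query is $(W\setminus E)\cup(E\setminus W)$. The first part has weight at least $Z$, and the second at most $2^{-b}$. When $Z\ge2^{-b-2}$, the answer lies in $W$ with probability at least $1/5$. $\square$

A returned witness can be checked, so we need not know which hypothesis has small error. Given a list containing one, we try every member $60s$ times. This answers the search correctly with probability at least $1-e^{-s}$.

Second, counterexamples to hypotheses of large error rarely agree on many coordinates.

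**Lemma 6** *Let $D$ be $\alpha$-spread, $k\ge1$, $r=\lceil(8/\alpha)\log(2n)\rceil$ and $\kappa=\lceil4k/\alpha\rceil$. Suppose that an adaptive algorithm marks at most $2^{k/2}$ of its queries, each before asking it. With probability at least $1-2^{-k}$, there are no $r$ marked queries, all of error greater than $2^{-2k}$, whose counterexamples agree on more than $\kappa$ coordinates.*

**Proof** Put $a=\alpha(\kappa+1)\ge4k$, and fix a term $K$ of length $\kappa+1$. Given any history, a query of error greater than $2^{-2k}$ receives a counterexample satisfying $K$ with probability at most $2^{2k-a}\le2^{-a/2}$. For $r$ fixed positions in the sequence of marked queries, the probability that all have such error and such a counterexample is at most $2^{-ar/2}$.

There are at most $2^{kr/2}\le2^{ar/8}$ choices of positions and at most $(2n)^{\kappa+1}\le2^{ar/8}$ choices of $K$. The union bound gives $2^{-ar/4}\le2^{-k}$. $\square$

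We can now prove the main result.

**Theorem 7** *For every $0<\alpha\le1$ there is a constant $c$ such that thresholds of $s$ terms can be completed from error $n^{-c\log s}$ under all $\alpha$-spread distributions.*

**Proof** Put $B=\lceil60/\alpha\rceil$. If $s$ is bounded, or if $(5+2B^2)\ell>\alpha n/10$, then $2^n=\mathrm{poly}(s)$ and we correct a truth table one counterexample at a time. Assume that neither holds.

Let $r$ be as in Lemma 6, so that $r\le s$. Put $k_0=c_1r\ell$, where $c_1\ge2(5+2B^2)$ is an integer constant. Choose $c_1$ large enough that $\mathcal L$ always makes at most $2^{k_0/2}$ queries. This is possible because its polynomial query bound depends only on $B$. Choose $c$ so that $n^{-c\log s}\le2^{-k_0}$, and run the algorithm of Figure 3.

> **Input:** $EQ_{D,f}$ and a circuit $g$ with $\mathrm{err}(g)\le2^{-k_0}$.
> **Output:** The first hypothesis answered "yes".
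>
> 1. Set $\mathcal H\leftarrow\{g\}$ and $k\leftarrow k_0$.
> 2. While $k<\alpha n/5$:
>    - Run $\mathcal L(r,\lceil4k/\alpha\rceil)$, answering its searches by Lemma 5 with the list $\mathcal H$.
>    - Add to $\mathcal H$ the hypotheses built by $\mathcal L$, and double $k$.
> 3. Run $\mathcal L(1,n)$, answering its searches in the same way.

*Figure 3: Completing a hypothesis.*

We show that, with high probability, each run of $\mathcal L$ starts with a member of $\mathcal H$ whose error is at most $2^{-k}$. This is true initially.

In step 2 we have $\kappa\le5k/\alpha<n$. By (1),
$$b\le\frac{30k}{\alpha B}+(5r+2B^2)\ell\le\frac k2+\frac{k_0}2\le k.$$
Every point has weight at most $2^{-\alpha n}\le2^{-b}$, so Lemma 5 applies to all the searches. By Theorem 3, except with probability $2^{-\Omega(s)}$, we either receive "yes" or obtain $r$ counterexamples to hypotheses of $\mathcal L$ that agree on more than $\kappa$ coordinates. Apply Lemma 6 with the hypotheses of this run of $\mathcal L$ marked. Except with probability $2^{-k}$, such agreement implies that one of them has error at most $2^{-2k}$. This preserves the invariant.

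In step 3, (1) gives
$$b\le\alpha n/10+(5+2B^2)\ell\le\alpha n/5\le k.$$
Lemma 5 applies again. Since $\kappa=n$, Theorem 3 yields "yes" except with probability $2^{-\Omega(s)}$.

There are $O(\log n)$ runs of $\mathcal L$, and the total failure probability is at most $2^{-\Omega(s)}+2^{1-k_0}\le1/2$. The hypotheses built by $\mathcal L$ do not contain earlier hypotheses as subcircuits. Hence all queries have size $\mathrm{poly}(s)+|g|$, and the running time is polynomial. Repeating the algorithm $\lceil\log(1/\delta)\rceil$ times gives the required confidence. $\square$

**Corollary 8** *Fix $\alpha$ and $\delta$. The following hold under all $\alpha$-spread distributions, with no initial hypothesis.*

*(a) Thresholds of $s$ terms satisfying $D(f^{-1}(1))\le n^{-c\log s}$ are PExact learnable in polynomial time. For a suitable constant $c'$, they include every $s$-term DNF whose terms all have at least $c'\log n\log s$ literals.*

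*(b) All thresholds of $s$ terms are PExact learnable with polynomially many queries of polynomial size, in time $n^{O(\log s)}$.*

**Proof** For (a), take $g=0$. A DNF whose terms have length at least $m$ has weight at most $s2^{-\alpha m}$. For (b), answer the searches of the first run of $\mathcal L$ exhaustively. Their length is at most $k_0$, and $g$ was needed only for these searches. $\square$

## 5 Separation Results

We first show that the initial error in Theorem 7 is unlikely to be improvable. A *$d$-junta* is a function of $d$ unknown variables. The best bounds we know for learning $\log n$-juntas from uniform examples are $n^{\Theta(\log n)}$; see [19].

**Theorem 9** *Suppose that $n$-term DNF can be completed from error $2^{-k}$ under the uniform distribution, where $k=k(n)\le n/2$. Then $\lfloor\log n\rfloor$-juntas on $n-k$ variables can be learned from uniform examples to error $\epsilon$, with probability $2/3$, in time $\mathrm{poly}(n,2^k,1/\epsilon)$. For $k=o(\log^2n)$ and $\epsilon=1/\mathrm{poly}(n)$, this is $n^{o(\log n)}$.*

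**Proof** For a junta $F$, the function $f(x,y)=F(x)\wedge y_1\wedge\dots\wedge y_k$ has a DNF with at most $n$ terms. The hypothesis $g=0$ has error at most $2^{-k}$. Uniform examples of $f$ are obtained from those of $F$ by appending random bits.

Run the completion algorithm with $\delta=1/4$, and let $q$ bound its running time. On a query $h$, draw $\lceil(2^k/\epsilon)\ln(20q)\rceil$ examples and return the first on which $h$ is wrong. A returned example has the correct distribution. If there is none, or if the algorithm outputs $h$, stop and output $h(\cdot,1^k)$.

The probability of stopping at a query of error greater than $\epsilon2^{-k}$ is at most $1/20$. Restricting to $y=1^k$ multiplies the error by at most $2^k$. So we succeed with probability at least $3/4-1/20>2/3$. $\square$

The remaining results use a subexponentially secure local generator of polynomial stretch. Assumptions of this kind appear, for example, in [4, 16].

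**Assumption 1** There are constants $d$ and $0<\gamma<1$ such that, for all large $N$, some $G:\{0,1\}^N\to\{0,1\}^{N^2}$ has the following properties. Each output bit depends on $d$ input bits, and no circuit of size $2^{N^\gamma}$ distinguishes the output on a random seed from uniform with advantage $2^{-N^\gamma}$.

We combine the tree construction of Goldreich, Goldwasser and Micali [14] with encodings of local generators from [4, 10]. Following Angluin and Kharitonov [3], we place a checkable transcript in the input. The additional point here is that the seed must be much longer than the learner's input. The reduction can then afford to simulate the oracle, including any searches hidden in the queries.

Fix an integer $a\ge2$, and let $N$ be a power of two. For a seed $z$, put $z_{()}=z$, and let $z_{(i_1,\dots,i_j)}$ be the $i_j$-th block of $N$ bits in $G(z_{(i_1,\dots,i_{j-1})})$. For $i\in[N]^a$, let $F_z(i)$ be the first bit of $z_i$.

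A *compressor* consists of a randomized encoder and a deterministic decoder. Both are given $G$ and run in time $2^{O(N^{\gamma/2})}$. The encoder maps a table of $N^a$ bits to at most $N^{a-1}$ bits. For every $z$, with probability at least $1/2$, decoding the encoding of $F_z$ must recover at least $3/4$ of its entries.

**Lemma 10** *Under Assumption 1, every proposed compressor fails for all large $N$.*

**Proof** Replace the outputs of the fewer than $N^a$ applications of $G$ by random strings, one at a time from the root down. This shows that circuits of size $2^{N^\gamma-1}$ distinguish $F_z$, for random $z$, from a uniform table with advantage at most $N^a2^{-N^\gamma}$.

The test that encodes, decodes and checks for $3/4$ agreement accepts $F_z$ with probability at least $1/2$. By Hoeffding's inequality, it accepts a uniform table with probability at most $2^{N^{a-1}+1}e^{-N^a/8}=o(1)$. This is a contradiction. $\square$

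The bit $F_z(i)$ is computed from $z$ by a $d$-ary tree of depth $a$. A node $v$ at depth $j$ has a position $p_v\in[N]$ in the string $z_{(i_1,\dots,i_{a-j})}$. The root has position 1. For an internal node, the pair $(i_{a-j},p_v)$ identifies an output of $G$. It therefore determines the node's gate $P_v:\{0,1\}^d\to\{0,1\}$ and the positions of its children. The *transcript* of $i$ lists $i$, all the positions and all the gates. It does not depend on $z$, and its length is $\nu=O_a(\log N)$.

**Theorem 11** *Under Assumption 1 there is a constant $c_0$ with the following property. For every superpolynomial function $q(n)$, depth-3 circuits with $n^{c_0}$ gates cannot be completed from error $q(n)2^{-n}$ under the uniform distribution. This holds even if membership queries are allowed.*

**Proof** Define $\hat F_z$ on $\{0,1\}^\nu$ to be $F_z(i)$ on the transcript of $i$, and 0 on strings that are not transcripts.

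Being a transcript is expressed by a CNF with $O_a(N^2\log N)$ clauses. For each internal node and each value of $(i_{a-j},p_v)$, one clause enforces each bit that this value determines. Unit clauses fix the position of the root.

On a transcript, $\hat F_z$ is an OR over the $O_a(1)$ choices of gates and leaf values $(\sigma_v)$ that make the tree evaluate to 1. For each choice, we check that the gates are as chosen and that bit $p_v$ of $z$ equals $\sigma_v$ at every leaf. A leaf check is a CNF with at most $N$ clauses. Thus $\hat F_z$ is an OR of $O_a(1)$ CNFs, each with $O_a(N^2\log N)$ clauses.

Put $n=\lceil N^{\gamma/2}\rceil$. For $\nu\le m\le n$, define
$$f_{z,m}(x)=\hat F_z(x_1,\dots,x_\nu)\wedge x_{\nu+1}\wedge\dots\wedge x_m .$$
For large $N$, this has a depth-3 circuit with at most $N^4\le n^{c_0}$ gates, where $c_0=\lceil8/\gamma\rceil$ does not depend on $a$.

Suppose that a learner runs in time $N^{a-1}$ and, for every $z$, learns $f_{z,m}$ to error less than $2^{-m-1}$ with probability $3/4$. Then we obtain a compressor. The encoder builds the truth table of $f_{z,m}$ from that of $F_z$. It simulates the oracles, with negligible sampling error, in time $2^n\mathrm{poly}(N)$, and outputs the learner's hypothesis $h$. For each $i$, the decoder takes the majority value of $h$ on the subcube where the first $\nu$ bits are the transcript of $i$ and the next $m-\nu$ bits are 1. This subcube has weight $2^{-m}$, so the majority is $F_z(i)$.

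Given a polynomial-time completion algorithm, choose $a$ so that its running time with $g=0$ and $\delta=1/4$ is at most $N^{a-1}$. Take $m=n$. For large $N$, the hypothesis $g=0$ is wrong on at most $N^a\le q(n)$ inputs. The algorithm therefore gives a compressor, contrary to Lemma 10. $\square$

Finally, let $\mathbf{Exact}$ denote the efficiently Exact learnable classes. For the other models, let the subscript $U$ denote efficient learnability under the uniform distribution. The next theorem is a counterpart of Theorems 5 and 6 of [9] that allows arbitrary circuits as hypotheses, at the price of Assumption 1. It also shows that the equivalence of [8] fails for the uniform distribution.

**Theorem 12** *Under Assumption 1,*
$$\mathbf{Exact}\subsetneq\mathbf{PExact}_U\subsetneq\mathbf{PAExact}_U\subsetneq\mathbf{PAC}_U .$$
*The first separation is witnessed by DNF with at most $n$ terms, each of length at least $\sqrt n$. The others are witnessed by classes of polynomial-size depth-3 circuits.*

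**Proof** The inclusions follow from the simulations in Theorem 1 of [9].

The stated class of DNF is in $\mathbf{PExact}_U$ by Corollary 8(a). For its hardness we use the encoding of Daniely and Vardi [10]. Encode $i\in[N]^a$ by the gates $P_v$, a unit vector $(x_{v,p})_{p\in[N]}$ marking the position of each leaf $v$, and $N$ padding bits equal to 1. On these encodings, bit $p_v$ of $z$ equals $\sigma_v$ exactly when $x_{v,p}=0$ at every position $p$ where $z$ differs from $\sigma_v$. This condition is a term.

So $F_z$ is given by a DNF with $O_a(1)$ terms on $n=O_a(N)$ variables. Including the padding variables in every term puts it in the class for large $N$. An efficient Exact learner gives an efficient distribution-free PAC learner. Run this learner with $\epsilon=\delta=1/4$ on the encodings of uniformly random $i$. For large $a$ this is a compressor, contrary to Lemma 10.

For the second separation, take the depth-3 circuits with $n^{c_0}$ gates that accept at most $2^{n/2}$ inputs. The constant 0 has negligible error for all of them. The class contains the functions $f_{z,n}$, so the proof of Theorem 11 shows that it is not in $\mathbf{PExact}_U$.

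For the third, take the functions with such circuits that have the form
$$F(x_1,\dots,x_j)\wedge x_{j+1}\wedge\dots\wedge x_{2j}$$
for some $j\le n/2$. If $2^{-j}\le\epsilon/4$, such a function is within $\epsilon/4$ of 0. Otherwise it depends only on the first $2\log(4/\epsilon)$ variables. In both cases, minimizing empirical error over all functions of those variables PAC learns it in polynomial time, since there are only $O(1/\epsilon^2)$ table entries.

This class contains the functions $f_{z,2\nu}$. For each fixed $a$, the quantity $2^{-2\nu-1}$ is at least an inverse polynomial in $n$, so a PAExact learner eventually achieves smaller error. Choosing $a$ large relative to its running time again gives a compressor. $\square$

## 6 Further Work

Three questions remain open.

- Can a DNF be completed in polynomial time with a polynomial-size DNF as the final hypothesis?
- Does Theorem 7 hold for all product distributions, including those whose biases tend to 0 or 1?
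- Is $AC^0$ PExact learnable under the uniform distribution in quasi-polynomial time? Theorem 11 excludes only polynomial time.
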